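# Exact Local Minimax Rates for the Importance of Distributional Treatment Effect Modifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature can change the distribution of the response to a treatment without changing its mean. Chikahara, Yamada and Kashima (2022) score such a feature by the variance $I_m$ of a conditional squared maximum mean discrepancy (MMD), $D_m^2(x)$. They prove that a weighted estimator of $D_m^2(x)$ is consistent when the propensity score is known. However, neither consistency nor the later rates for conditional mean embeddings determine how accurately features can be scored. We construct doubly robust estimators of both quantities and prove matching lower bounds. Our main result gives the minimax error for $I_m$, up to constants, at every magnitude of $I_m$. It is sharp jointly in the sample size, the number of features, the confidence level and the nuisance bias, and one estimator attains it without knowing the magnitude. It covers all Hölder exponents outside a narrow region of very low smoothness and yields an optimal feature selection rule.

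## 1 Introduction

An analyst who studies why a treatment works differently for different people needs to know which features matter and by how much. Averages can miss the answer, since a feature may affect only the spread or shape of the outcome. Chikahara et al. (2022) therefore compare the two potential outcome distributions given $X_m=x$ through their squared MMD, $D_m^2(x)$, and define the importance of $X_m$ as $I_m=\operatorname{Var}[D_m^2(X_m)]$.

Their Theorem 1 states that an inverse probability weighted estimator converges in probability to $D_m^2(x)$. It gives no rate and uses the true propensity score. Later work supplies doubly robust rates for the underlying embedding (Anancharoenkij and Ponnoprat, 2026). But $I_m$ is a quartic functional of that embedding, and it can be estimated much more accurately than the embedding itself.

We replace consistency with exact rates. For example, suppose that the embedding is Lipschitz, the propensity score is known, and $t=\log(d/\alpha)$. We estimate all $d$ importances, with joint confidence $1-\alpha$, to within a constant times
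$$\sqrt{I_m\,t/n}+(t/n^2)^{2/5}.$$
No estimator does better. For rough embeddings three further terms appear, and each is necessary.

**We make three contributions:**

- We give a doubly robust estimator of $D_m^2(x)$ with the optimal rate (Sections 3.1 and 3.2).
- We combine such estimators across accuracy levels to estimate $I_m$, with an error that adapts to the unknown size of $I_m$ (Section 3.3). This is the main result.
- We prove matching lower bounds, with no logarithmic gap, and derive the smallest importance that a selection rule can reliably detect (Section 3.4).

## 2 Preliminaries

### 2.1 Problem Setup

We observe $n$ independent copies of $(A,\mathbf X,Y)$, where $A\in\{0,1\}$, $\mathbf X=(X_1,\dots,X_d)$ and $Y=Y^A\in\mathbb R$. Let $k_Y$ be a continuous positive-definite kernel with $k_Y(y,y)\le1$, Hilbert space $\mathcal H$ and feature map $\phi$. Define
$$\tau_m(x)=\mathbb E[\phi(Y^1)-\phi(Y^0)\mid X_m=x],\qquad D_m^2(x)=\|\tau_m(x)\|^2\in[0,4].$$
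Write $e(\mathbf X)=P(A=1\mid\mathbf X)$ and $\mu_a(\mathbf X)=\mathbb E[\phi(Y^a)\mid\mathbf X]$.

**Assumption 1.** $(Y^0,Y^1)$ is independent of $A$ given $\mathbf X$, and $0<e<1$.

Let $\hat e,\hat\mu_0,\hat\mu_1$ be fixed working models. If they are fitted on separate data, our statements hold conditionally on those data. The doubly robust pseudo-outcome is
$$\xi=\hat\mu_1-\hat\mu_0+\frac A{\hat e}\{\phi(Y)-\hat\mu_1\}-\frac{1-A}{1-\hat e}\{\phi(Y)-\hat\mu_0\}.$$
Conditioning first on $\mathbf X$ gives $\mathbb E[\xi\mid X_m=x]=\tau_m(x)+b_m(x)$, where
$$b_m(x)=\mathbb E\Big[(e-\hat e)\Big(\frac{\mu_1-\hat\mu_1}{\hat e}+\frac{\mu_0-\hat\mu_0}{1-\hat e}\Big)\Bigm|X_m=x\Big].$$

Fix $L\ge2$, $0<s\le1$, $\gamma\ge s$ and $0\le\varepsilon\le1$.

**Assumption 2.** $1/L\le\hat e\le1-1/L$, $\|\hat\mu_a\|\le L$, and $\|b_m(x)\|\le\varepsilon$ for all $m$ and $x$.

Thus $\varepsilon$ bounds a product of two errors. We can take $\varepsilon=0$ if either the propensity model or the outcome models are correct. The weights of Chikahara et al. correspond to $\hat e=e$ and $\hat\mu_a=0$.

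Let $k=\lceil\gamma\rceil-1$. A function belongs to $C^\gamma(L)$ if its derivatives of orders $1,\dots,k$ are bounded by $L$ and its $k$th derivative is $(\gamma-k)$-Hölder with constant $L$.

**Assumption 3.** Each $X_m$ takes values in $[0,1]$ and has an unknown density $p_m\in C^2(L)$ with $1/L\le p_m\le L$. Moreover,
$$\|\tau_m(x)-\tau_m(x')\|\le L|x-x'|^s,\qquad D_m^2\in C^\gamma(L).$$

Taking $\gamma\ge s$ loses nothing, because $D_m^2$ inherits the smoothness of $\tau_m$. We impose no smoothness on $e$, $\mu_a$ or the joint law of $\mathbf X$. Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3.

For $\alpha\in(0,0.05]$, put $t=\log(d/\alpha)$ and $\ell=t+\log n$. Throughout, $n\ge n_0$ and $t\le n^\kappa$. Here $\kappa>0$ is small enough that the powers of $\ell$ below are absorbed by the positive powers of $n$ with which they are compared. The constants $\kappa,n_0,c,C$ and those in $\lesssim$ depend only on $s,\gamma,L$ and, in lower bounds, on $k_Y$.

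### 2.2 Plug-in Approaches

The estimator of Chikahara et al. is the squared norm of a local average of $\xi$. More generally, a bounded estimate of $\tau_m$ with $L^2$ error $\eta$ determines $I_m$ to within
$$O\big(\sqrt{I_m}\,\eta+\eta^2\big).\tag{1}$$
The usual nonparametric rate for the embedding is $\eta=n^{-s/(2s+1)}$.

### 2.3 Weakness of Plug-in Approaches

Squaring an estimate turns its variance into bias. Smoothing creates a second bias, which sample splitting does not remove.

**Example 1.** Let $v_0,v_1$ be orthonormal, let $1/(2h)$ be an integer, and let
$$\tau_m(x)=h^s\{v_0\cos\vartheta(x)+v_1\sin\vartheta(x)\},\qquad\vartheta(x)=2\pi(x-\tfrac12)_+/h.$$
Then $D_m^2\equiv h^{2s}$ and $I_m=0$. After $\tau_m$ is averaged over bins of width $h$, its squared norm is $h^{2s}$ on the left half and zero on the right half. The feature now appears to be a modifier.

Narrow bins reduce this bias but contain few pairs of observations. Our estimator uses very narrow bins only for those components of $D_m^2$ that require them.

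## 3 Proposed Method

Fix a feature, drop the index $m$, and write $g=D_m^2$. The upper bounds use Assumption 3 only for the feature being scored.

### 3.1 Estimating Weighted Averages of the MMD

We first fit two pilots on a small fixed fraction of the sample:

- $\hat p$ is the projection density estimator onto piecewise linear functions on $\lceil n^{1/5}\rceil$ equal intervals, clipped to $[1/L,L]$.
- $\tilde\tau$ averages $\xi$ within each of $\lceil n^{1/(2s+1)}\rceil$ equal intervals, and is zero on empty intervals.

Write $(F,G)=\int FG\hat p$ and $\|F\|_2^2=(F,F)$.

A *batch of size $N$* consists of a Poisson$(N)$ number of fresh observations. All nominal subsample sizes add up to at most half the available data. The data then run out with probability at most $e^{-cn}$, in which case we return zero. For a batch $(X_i,\xi_i)$ and a bounded function $F$, set
$$\mathcal M(F)=\int F\tilde\tau\,dx+\frac1N\sum_iF(X_i)\frac{\xi_i-\tilde\tau(X_i)}{\hat p(X_i)}.$$

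Given an accuracy $u>0$, let $2^k$ be the smallest power of two that is at least $\max(n,u^{-1/(2s)})$. With $\mathcal M'$ computed from an independent batch, define
$$\Gamma_u(F)=\sum_Q\Big\langle2^k\mathcal M'(1_Q),\ \mathcal M\Big(1_Q\Big\{2F\hat p-2^k\!\int_QF\hat p\Big\}\Big)\Big\rangle,$$
where $Q$ ranges over the dyadic intervals of length $2^{-k}$. Put
$$v(u)=\frac1n+\frac{u^{-1/(2s)}}{n^2},\qquad\varepsilon'=\varepsilon+n^{-\min\{1/2,\,4s/(4s+1)\}}.$$

**Proposition 1.** *With probability at least $1-e^{-\ell}$, the following holds conditionally on the pilots. For each $u>0$ there is a function $G_u$ such that, for all $N\le n$ and bounded $F$,*
$$\mathbb E\Gamma_u(F)=(F,G_u),\qquad\|G_u-g\|_\infty\lesssim u+\varepsilon',\qquad\operatorname{Var}\Gamma_u(F)\lesssim(n/N)^2v(u)\|F\|_2^2.$$

The proof is in Appendix A.1.

### 3.2 Estimator of the Conditional MMD

Let $K$ be a power of two and let $a>0$. Divide $[0,1]$ into $D$ equal intervals, where $D$ is the smallest power of two that is at least $\max(K,a^{-1/\gamma})$. Take a $(\cdot,\cdot)$-orthonormal basis $(\varphi_l)$ of the piecewise polynomials of degree less than $\gamma$, with each element supported on one interval. Define
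$$\hat g_a=\sum_l\Gamma_a(\varphi_l)\varphi_l.$$
Our estimator $\widehat D_m^2$ is $\hat g_a$ clipped to $[0,4]$, with $K=1$, $N\asymp n$ and $a$ equal to
$$\nu_n=\max\big\{n^{-\gamma/(2\gamma+1)},\ n^{-4s\gamma/(4s\gamma+2s+\gamma)}\big\}.$$

### 3.3 Estimator of Feature Importance

#### 3.3.1 Error Guarantee

For an importance of size $\sigma^2$, define $\mathcal R(\sigma)=\max(R_1,\dots,R_6)$, where
$$R_1=\sigma\Big(\frac tn\Big)^{1/2},\qquad R_2=\Big(\frac t{n^2}\Big)^{\frac{2\gamma}{4\gamma+1}},\qquad R_3=\sigma\Big(\frac t{n^2}\Big)^{\frac{2s}{4s+1}},$$
$$R_4=\sigma\Big(\frac t{n^3\sigma^{2+1/\gamma}}\Big)^{\frac{2s}{4s+1}},\qquad R_5=\Big(\frac t{n^4}\Big)^{\frac{2s\gamma}{4s\gamma+s+\gamma}},\qquad R_6=\sigma\varepsilon.$$
Let $\rho=\max(\sqrt{R_2},\sqrt{R_5},\varepsilon)$. Our results on $I_m$ require
$$s<\gamma/2\quad\text{or}\quad s>\gamma/(4\gamma+1).\tag{2}$$
This condition holds whenever $\gamma>1/4$, whenever $s>1/8$, and whenever $\gamma=s$.

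**Theorem 1.** *For every $P\in\mathcal P$:*

1. *For all $m$ and $x$, $\ \mathbb E\{\widehat D_m^2(x)-D_m^2(x)\}^2\le C(\nu_n+\varepsilon)^2$.*
2. *Under (2), with probability at least $1-\alpha$, the outputs of Algorithm 2 below satisfy*
$$|\hat I_m-I_m|\le C\,\mathcal R\big(\max\{\sqrt{I_m},\rho\}\big)\qquad\text{for all }m=1,\dots,d.$$

The proof is in Appendix A.4.

#### 3.3.2 Multilevel Estimator

We first estimate $\Delta_z^2=\mathbb E\{g(X)-z\}^2$ for a constant $z\in[0,4]$, given a bound $\sigma\ge\max(\rho,\Delta_z)$. Let $r=\mathcal R(\sigma)$. Let $K$ be the largest power of two not exceeding
$$\min\{n,\ \max(\sigma^{-1/\gamma},\ell^{12\gamma+6})\}.$$
Set $a_i=2^{-i}\sigma$, and let $i_*$ be the first index $i\ge0$ with $a_i\le\sqrt r$. For $0\le i\le i_*$, put
$$\omega_i=\{1+\min(i,i_*-i)\}^{-2},\qquad u_i=\omega_ir/a_i,\qquad\hat f_i=\hat g_{a_i}-z,$$
and let $\hat f_{-1}=0$. All the $\hat f_i$ use the same two batches. From two further batches, compute $\Gamma^z_u(F)=\Gamma_u(F)-(z,F)$ and
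$$Z=2\sum_{i=0}^{i_*}\Gamma^z_{u_i}(\hat f_i-\hat f_{i-1})-\Gamma^z_{a_{i_*}}(\hat f_{i_*}).\tag{3}$$
An increment of size $a_i$ is paired with an estimate of accuracy about $r/a_i$. Hence the noisiest estimates are applied only to the increments of lowest dimension.

Divide $[0,1]$ into $K$ equal blocks $B$. Define $Z_B$ by multiplying each argument of $\Gamma^z$ in (3) by $1_B$. Then $Z=\sum_BZ_B$, and the $Z_B$ are independent given the pilots.

**Algorithm 1** (computes $\hat S(z,\sigma,t)$).

1. Fit the pilots.
2. Let $M$ be the smallest odd integer at least $8\ell$. Compute $M$ independent copies of $(Z_B)_B$ with $N\asymp n/M$, and let $y_B$ be the median for block $B$.
3. Compute one more copy with $N\asymp n$. Clip each $Z_B$ to $[y_B-2r/t,\ y_B+2r/t]$, and call the sum $\bar Z$.
4. Let $\lambda=C_0(\varepsilon+\sqrt\ell\,n^{-s/(2s+1)})$ with $C_0$ large, and let $\check f=(|\,\|\tilde\tau\|^2-z|-\lambda)_+$. Return $\bar Z-\int\check f^2\hat p$ plus the average of $\check f^2(X_i)$ over $\asymp n$ fresh observations.

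**Proposition 2.** *Assume (2). Let $t$ be any number in $[1,2n^\kappa]$, with $\ell,\rho,\mathcal R$ evaluated at this $t$. If $\max(\rho,\Delta_z)\le\sigma\le8$, then with probability at least $1-Ce^{-t}$,*
$$|\hat S(z,\sigma,t)-\Delta_z^2|\le C\mathcal R(\sigma).$$

The proof is in Appendix A.3.

#### 3.3.3 Adapting to the Unknown Importance

The next algorithm learns $z$ and $\sigma$. Each step uses its own third of the sample. Let $C_1$ be a large constant, and return zero if $C_1\rho>1$.

**Algorithm 2** (computes $\hat I_m$, with $t$ increased by a sufficiently large constant).

1. Let $z$ be $\{\hat S(0,4,t)-\hat S(1,4,t)+1\}/2$, clipped to $[0,4]$.
2. Let $\sigma_j=2^jC_1\rho$ for $j=0,1,\dots$, stopping at the first value that is at least $4$. Let $\hat\jmath$ be the largest $j$ with $\hat S(z,\sigma_j,t+j)\ge\sigma_j^2/8$, or zero if there is none.
3. Return $\hat S(z,\sigma_{\hat\jmath},t)$.

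### 3.4 Optimality and Feature Selection

**Theorem 2.** *Let $k_Y$ be characteristic and $d\ge2$.*

1. *With $\hat e=e=1/2$, every estimator $\check D$ of $D_1^2$ satisfies $\sup_{P\in\mathcal P}\sup_x\mathbb E\{\check D(x)-D_1^2(x)\}^2\ge c\nu_n^2$.*
2. *Assume (2) and let $\rho\le\sigma\le1$. There are working models for which every estimator $(\check I_m)_{m\le d}$ satisfies*
$$\sup_{P\in\mathcal P:\ \max_mI_m\le\sigma^2}P\Big(\max_m|\check I_m-I_m|\ge c\,\mathcal R(\sigma)\Big)>\alpha.$$

The function $\mathcal R$ is nondecreasing on $[\rho,\infty)$, so Theorems 1 and 2 identify $\mathcal R(\sigma)$ as the minimax rate on each of these classes. The lower bounds for $R_1,\dots,R_5$ use randomized experiments with a known propensity score and uniform marginals.

**Corollary 1.** *Assume (2). There are constants $C_2,C_3$ such that, for every $P\in\mathcal P$, with probability at least $1-\alpha$,*
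$$\{m:I_m\ge C_3\rho^2\}\subseteq\{m:\hat I_m>C_2\rho^2\}\subseteq\{m:I_m>0\}.$$
*If $k_Y$ is characteristic and $d\ge2$, there are working models for which no selection rule has this guarantee with $C_3$ replaced by a sufficiently small constant.*

Both results are proved in Appendix A.5.

## 4 Comparison of Rates

Take $t$ fixed, $\varepsilon=0$ and $\sigma=\sqrt{I_m}\ge\rho$.

| $(s,\gamma)$ | Plug-in guarantee (1) | Minimax error for $I_m$ |
|---|---|---|
| $(1,1)$ | $\sigma n^{-1/3}+n^{-2/3}$ | $\sigma n^{-1/2}+n^{-4/5}$ |
| $(1/5,1)$ | $\sigma n^{-1/7}+n^{-2/7}$ | $\sigma n^{-4/9}+\sigma^{1/3}n^{-2/3}$ |
| $(1/10,1)$ | $\sigma n^{-1/12}+n^{-1/6}$ | $\sigma n^{-2/7}+n^{-8/15}$ |

One might expect the error to be the detection threshold $\rho^2$ plus $\sigma$ times the global rate. The second row shows that this is false. For $n^{-2/5}\ll\sigma\ll n^{-1/3}$, the term $R_4=\sigma^{1/3}n^{-2/3}$ exceeds both. In this range the data do not reveal the signs of the local fluctuations of $D_m^2$. Oscillations of $\tau_m$ can be aligned with those signs, and detecting the alignment requires triples of observations.

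## 5 Related Work

**Conditional distributional effects.** The estimands are due to Chikahara et al. (2022), building on Park et al. (2021). Doubly robust kernel pseudo-outcomes appear in Martinez-Taboada et al. (2023).

The closest later work is that of Anancharoenkij and Ponnoprat (2026). They estimate embeddings conditional on a subset of the covariates. For one conditioning variable and Sobolev order $k$, their ridge estimator has squared error $n^{-2k/(2k+1)}$ plus a nuisance term. They also bound the error of an estimator of the conditional squared MMD.

Jain and Luedtke (2026) test equality of the conditional potential outcome laws, and Moskvichev et al. (2026) estimate discrepancies between conditional laws. These works concern whether a discrepancy vanishes, whereas $I_m$ measures how it varies. Morzywolek et al. (2025) give inference for a kernel-smoothed importance measure for treatment effect heterogeneity. We know of no earlier minimax result for $I_m$.

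**Nonlinear functionals.** Several of our exponents have classical counterparts:

- The transition at $s=1/4$ between $R_1$ and $R_3$ occurs for density functionals (Birgé and Massart, 1995) and for variance estimation (Shen et al., 2020; Aronow and Lopatto, 2026).
- The exponent of $R_2$ is that of signal detection and $L^2$-norm estimation (Ingster and Suslina, 2003; Lepski et al., 1999).
- The rate $\nu_n$ is the variance function rate of Shen et al. (2020).

Kotekal and Kundu (2023) solve the related problem of testing whether a variance function is constant under an equispaced design. What we add is the complete rate $\mathcal R(\sigma)$, including the intermediate term $R_4$ and the dependence on $d$ and $\alpha$.

**Borrowed techniques.** Truncating products of expansions asymmetrically goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008). The telescoping in (3) resembles multilevel Monte Carlo (Giles, 2008). Medians and clipping are standard tools of robust mean estimation (Lugosi and Mendelson, 2019), and Algorithm 2 is in the spirit of Lepski's method. Hiding a quadratic quantity in random oscillations follows Wang et al. (2008) and Shen et al. (2020). The construction for $R_6$ follows ideas of Robins et al. (2009) and Balakrishnan et al. (2023).

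## 6 Conclusion

We have strengthened consistency of the conditional MMD estimator to optimal rates for the MMD, for the importance at every magnitude, and for feature selection.

These results concern continuous features on a compact interval. They need Hölder conditions and bounded weights, which are stronger than what consistency alone requires. The procedure uses $s,\gamma,L,\varepsilon$, its constants are not optimized, and we have not evaluated it empirically. We leave open the rate for $I_m$ when $\gamma/2\le s\le\gamma/(4\gamma+1)$, a region contained in $\{s\le1/8,\ \gamma\le1/4\}$.

## A Proofs

### A.1 Proposition 1

**Pilots.** Taylor's theorem and Bernstein's inequality, applied to each coefficient, give $\|\hat p-p\|_\infty\lesssim\sqrt\ell\,n^{-2/5}$. By Chernoff's bound, each bin of $\tilde\tau$ contains $\gtrsim n^{2s/(2s+1)}$ observations.

The sum of $k$ independent centered Hilbert-valued vectors of norm at most $b$ has norm above $y$ with probability at most $2e^{-y^2/(2kb^2)}$ (Pinelis, 1994). Applying this in each bin, conditionally on the feature values, gives
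$$\|\tilde\tau-\tau\|_\infty\lesssim\varepsilon+\sqrt\ell\,n^{-s/(2s+1)}.$$
By a union bound, these statements hold together with probability at least $1-e^{-\ell}$.

We also have $\frac13+\frac s{2s+1}\ge\min\{\frac12,\frac{4s}{4s+1}\}$. This is immediate for $s\ge1/4$, and otherwise it reduces to $(4s-1)(s+1)\le0$. Since $2/5>1/3$, for $C_0$ large we obtain
$$\big\|\,\|\tilde\tau\|^2-g\big\|_\infty\le\lambda,\qquad\lambda\|\hat p-p\|_\infty\lesssim\varepsilon'.\tag{4}$$

**Mean.** We have $\mathbb E\mathcal M(F)=\int F\tau^\circ$, where
$$\tau^\circ=\tau+(p/\hat p-1)(\tau-\tilde\tau)+(p/\hat p)b.$$
Hence $\|\tau^\circ-\tau\|_\infty\lesssim\varepsilon'$. Let $\bar\tau$ equal the Lebesgue average of $\tau^\circ$ on each $Q$. Independence of the two batches gives $\mathbb E\Gamma_u(F)=(F,G_u)$ with
$$G_u=2\langle\bar\tau,\tau^\circ\rangle-\|\bar\tau\|^2=\|\tau^\circ\|^2-\|\tau^\circ-\bar\tau\|^2.$$
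Therefore $\|G_u-g\|_\infty\lesssim\varepsilon'+2^{-2ks}\le\varepsilon'+u$.

**Variance.** For a random vector write $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$. The Poisson variance formula gives $\operatorname{Var}\mathcal M(F)\lesssim\|F\|_2^2/N$. The summand for $Q$ has the form $\langle U',U\rangle$ with independent factors satisfying
$$\|\mathbb EU'\|\lesssim1,\quad\operatorname{Var}U'\lesssim\frac{2^k}N,\quad\|\mathbb EU\|^2\lesssim2^{-k}\|F1_Q\|_2^2,\quad\operatorname{Var}U\lesssim\frac{\|F1_Q\|_2^2}N.$$
Its variance is at most
$$\|\mathbb EU'\|^2\operatorname{Var}U+\|\mathbb EU\|^2\operatorname{Var}U'+\operatorname{Var}U\operatorname{Var}U'\lesssim\Big(\frac1N+\frac{2^k}{N^2}\Big)\|F1_Q\|_2^2.$$
The summands are independent under Poisson sampling, so their variances add. ∎

### A.2 Properties of the Rate

For $r>0$ define
$$V_1(a)=\frac{a^2}n,\qquad V_2(a)=\frac{a^{-1/\gamma}}{n^2},\qquad V_3(a)=\frac{a^2(a/r)^{1/(2s)}}{n^2},$$
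$$V_4(a)=\frac{a^{-1/\gamma}(a/r)^{1/(2s)}}{n^3},\qquad V_5(a)=\frac{a^{-1/\gamma}r^{-1/(2s)}}{n^4}.$$
Solving for $r$ shows that $r\ge R_j$ exactly when the $j$th of the following inequalities holds, with equality when $r=R_j$:
$$V_1(\sigma),\ \ V_2(\sqrt r),\ \ V_3(\sigma),\ \ V_4(\sigma),\ \ V_5(\sqrt r)\ \le\ r^2/t.\tag{5}$$

At $\sigma=\rho$, comparing exponents of $n$ gives $R_1\le\rho\sqrt{R_2}$ and $R_3\le\rho\sqrt{R_5}$. The identity $V_4(\sqrt r)^2=V_2(\sqrt r)V_5(\sqrt r)$, used at $r=\rho^2$, gives $R_4\le\rho^2$. Thus $\mathcal R(\rho)=\rho^2$. Each $R_j$ is a power of $\sigma$ with exponent at most one, so
$$\rho^2\le\mathcal R(\sigma)\le\rho\sigma,\qquad\varepsilon'\le2\mathcal R(\sigma)/\sigma\qquad(\sigma\ge\rho).\tag{6}$$
Any decreasing term stays below $\rho^2$. Hence $\mathcal R$ is nondecreasing on $[\rho,\infty)$.

Finally, suppose $\gamma\le2s$ and $r=\mathcal R(\sigma)$. Then (2) forces $s>\gamma/(4\gamma+1)$, and $r\ge R_2$ gives $r^{-1/(4s)}\le n^{1-c}$. Since $V_4$ is now nonincreasing,
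$$V_4(a)+V_5(\sqrt r)\lesssim n^{-c}V_2(\sqrt r)\le n^{-c}r^2/t\qquad(a\ge\sqrt r/2).\tag{7}$$

### A.3 Proposition 2

Condition on pilots satisfying the bounds of Appendix A.1. Let $\Pi$ be the projection onto the span of $(\varphi_l)$. Since $\hat p\asymp1$, we have $\|\varphi_l\|_\infty\lesssim\sqrt D$, and $\Pi$ is bounded in supremum norm. Also $\mathbb E\hat g_a=\Pi G_a$ and $(\hat g_a,F)=\Gamma_a(\Pi F)$. For $N\asymp n$, Proposition 1 and Taylor's theorem give
$$\|\mathbb E\hat g_a-g\|_\infty\lesssim a+\varepsilon',\qquad\operatorname{Var}\hat g_a(x)\lesssim Dv(a),\qquad\operatorname{Var}(\hat g_a,F)\lesssim v(a)\|F\|_2^2.\tag{8}$$

**Step 1: bias.** Let $f=g-z$ and $f_i=\mathbb E\hat f_i$. By (6), $a_{i_*}\asymp\sqrt r$ and $\varepsilon'\lesssim r/\sigma\lesssim a_i$. Hence, for $0\le i\le i_*$,
$$\|f_i-f\|_\infty\lesssim a_i,\qquad\|f_i-f_{i-1}\|_2\lesssim a_i.$$
Because $f_{i_*}$ is the projection of $G_{a_{i_*}}-z$, the last term in (3) has mean $\|f_{i_*}\|_2^2$. Telescoping gives
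$$\mathbb EZ-\|f\|_2^2=-\|f-f_{i_*}\|_2^2+2\sum_i(f_i-f_{i-1},\,G_{u_i}-g).$$
Its absolute value is $\lesssim r+\sum_ia_i(u_i+r/\sigma)\lesssim r$, since $\sum_i\omega_i\lesssim1$.

**Step 2: variance of a block.** First take $N\asymp n$. Write $\|F\|_B=\|F1_B\|_2$ and $w_B=K^{-1}+\|f\|_B^2/\sigma^2$. By (8),
$$\mathbb E\|\hat f_i-\hat f_{i-1}\|_B^2\lesssim w_B\{a_i^2+\max(K,a_i^{-1/\gamma})v(a_i)\}\lesssim w_B\{a_i^2+a_i^{-1/\gamma}v(a_i)\}.$$
For the second inequality, note that $K>a_i^{-1/\gamma}$ forces $K\le\ell^{12\gamma+6}$ and $a_i>K^{-\gamma}$. In that case $Kv(a_i)\le a_i^2$. In the same way,
$$\mathbb E\|\hat f_{i_*}\|_B^2\lesssim w_B\{\sigma^2+a_{i_*}^{-1/\gamma}v(a_{i_*})\}.$$
Put
$$\Theta=\sum_i\big[v(u_i)\{a_i^2+a_i^{-1/\gamma}v(a_i)\}\big]^{1/2}.$$

Condition on the two batches that define the $\hat f_i$. By Proposition 1 and Minkowski's inequality, the expected conditional variance of $Z_B$ is $\lesssim w_B\Theta^2$. The last term of (3) is covered by the summands $i=0$ and $i=i_*$, because $u_0\lesssim a_{i_*}\asymp u_{i_*}$.

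The conditional mean of $Z_B$ is
$$2\sum_i\big(\hat f_i-\hat f_{i-1},\,1_B(G_{u_i}-g)\big)+\big(\hat f_{i_*},\,1_B(f+g-G_{a_{i_*}})\big).$$
Since $\|G_{u_i}-g\|_\infty\lesssim a_i$, (8) bounds its standard deviation by a constant times
$$\sqrt{w_Bv(a_{i_*})}\,\Big(\sum_ia_i+\sigma\Big)\lesssim\sqrt{w_B}\,\Theta.$$
For smaller $N$, each use of Proposition 1 adds a factor $(n/N)^2$ and leaves the means unchanged. Thus $\operatorname{Var}Z_B\lesssim(n/N)^4w_B\Theta^2$.

**Step 3: summing over levels.** Expanding the product in $\Theta$ and using $1/a_i\lesssim a_i/r$ gives
$$\Theta\lesssim\sum_{j=1}^5\sum_i\omega_i^{-1/(4s)}\sqrt{V_j(a_i)}.$$
The sequences $V_1(a_i)$ and $V_3(a_i)$ decay geometrically away from $i=0$. So does $V_4(a_i)$ when $\gamma>2s$. The sequences $V_2(a_i)$ and $V_5(a_i)$ decay geometrically away from $i=i_*$.

The weights grow at most polynomially in the distance from either endpoint. By (5), each of these sums is therefore $\lesssim r/\sqrt t$. When $\gamma\le2s$, the same bound for $V_4$ follows from (7) and $i_*\lesssim\log n$. Consequently,
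$$\operatorname{Var}Z_B\lesssim(n/N)^4w_B\,r^2/t.\tag{9}$$

**Step 4: no block dominates.** Clearly $\sum_Bw_B\lesssim1$. We claim that $w_B\lesssim\ell^{-6}$.

If $K>n/2$, then $w_B\lesssim1/(n\sigma^2)\le n^{-1/(4\gamma+1)}$, which suffices.

Otherwise $2K\ge\max(\sigma^{-1/\gamma},\ell^{12\gamma+6})$. Approximating $f$ by a polynomial on an interval of length $h\le1$ gives $\|f\|_\infty\lesssim h^\gamma+\sigma h^{-1/2}$. Optimizing in $h$ yields $\|f\|_\infty\lesssim\sigma^{2\gamma/(2\gamma+1)}$. Hence
$$w_B\lesssim\sigma^{-2/(2\gamma+1)}/K\lesssim K^{-1/(2\gamma+1)}\lesssim\ell^{-6}.$$

**Step 5: concentration.** By (9), each of the $M$ copies of $Z_B$ has standard deviation $\lesssim r/(\ell\sqrt t)$. This is at most $r/(2t)$ for large $n$. Chebyshev's and Hoeffding's inequalities then give $|y_B-\mathbb EZ_B|\le r/t$ for all $B$, except with probability $Ke^{-M/8}\le e^{-t}$.

Condition on such medians. Clipping moves $Z_B$ by at most
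$$(|Z_B-\mathbb EZ_B|-r/t)_+\le(t/r)(Z_B-\mathbb EZ_B)^2.$$
By (9), the total change in expectation is $\lesssim r$. The clipped variables are independent and have ranges of length $4r/t$. Their total variance is $\lesssim r^2/t$, since clipping is 1-Lipschitz. Bernstein's inequality and Step 1 give $|\bar Z-\|f\|_2^2|\lesssim r$, except with probability $2e^{-t}$.

**Step 6: the unknown density.** By (4), $0\le\check f\le|f|\le\check f+2\lambda$. Thus
$$\Big|\int(f^2-\check f^2)(p-\hat p)\Big|\lesssim\lambda\sigma\|\hat p-p\|_\infty\lesssim\sigma\varepsilon'\lesssim r.$$
The variable $\check f^2(X)$ is bounded and has variance $\lesssim\sigma^2$. Its sample average therefore has error $\lesssim\sigma\sqrt{t/n}+t/n\lesssim r$, except with probability $2e^{-t}$. Since $\Delta_z^2=\|f\|_2^2+\int f^2(p-\hat p)$, the proposition follows. ∎

### A.4 Theorem 1

For part 1, use (8) with $a=\nu_n$. By the definition of $\nu_n$, we have $\nu_n^{-1/\gamma}v(\nu_n)\le2\nu_n^2$ and $\varepsilon'\le\varepsilon+\nu_n$. The exceptional events contribute $O(1/n)$ because the estimator is bounded.

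For part 2, if $C_1\rho>1$ then $I_m\le4\lesssim\rho^2$, and zero is an adequate estimate. Otherwise, note that $\Delta_0^2-\Delta_1^2=2\mathbb Eg(X)-1$. Proposition 2 and (6) give $|z-\mathbb Eg(X)|\lesssim\rho$, so
$$0\le\Delta_z^2-I_m\lesssim\rho^2.\tag{10}$$

Condition on $z$, and let $j_*$ be the first index with $\sigma_{j_*}\ge\Delta_z$. Replacing $t$ by $t+j$ multiplies $\mathcal R$ and $\rho$ by at most $\sqrt{1+j}\le2^j$. Proposition 2 therefore applies for every $j\ge j_*$. For $C_1$ large it gives
$$|\hat S(z,\sigma_j,t+j)-\Delta_z^2|\le C2^j\rho\sigma_j\le\sigma_j^2/20,$$
with total failure probability at most $\sum_jCe^{-t-j}$.

On this event, no $j\ge j_*+2$ passes the threshold, because $1/16+1/20<1/8$. If $j_*>0$, then $j_*$ passes it, because $1/4-1/20>1/8$. Hence $\hat\jmath\in\{j_*,j_*+1\}$. This gives $\sigma_{\hat\jmath}\ge\Delta_z$ and $\sigma_{\hat\jmath}\asymp\max(\sqrt{I_m},\rho)$.

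A last application of Proposition 2, together with (10), proves the bound for one feature with failure probability $Ce^{-t}$. Increasing $t$ by $\log C$ makes this at most $\alpha/d$. A union bound over the features completes the proof. ∎

### A.5 Theorem 2 and Corollary 1

**Step 1: outcome laws.** Let $q=\lceil\gamma\rceil+2$. There are probability measures $\pi_{j,\pm}$, $0\le j\le q$, such that the vectors
$$v_j=\frac1{2(q+1)}\int\phi\,d(\pi_{j,+}-\pi_{j,-})$$
are nonzero and orthogonal. To construct them, choose a nonzero signed measure on $j+2$ points with total mass zero and with embedding orthogonal to $v_0,\dots,v_{j-1}$. This imposes only $j+1$ linear constraints. Normalize its positive and negative parts. The vector $v_j$ is nonzero because $k_Y$ is characteristic.

Given functions $h_0,\dots,h_q$ with $|h_j|\le3/4$, let a feature $X$ and a label $U=(J,S)\in\{0,\dots,q\}\times\{\pm1\}$ have joint density
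$$\frac{1+Sh_J(x)}{2(q+1)}.$$
Draw $Y^1$ from $\pi_U$. Independently, draw $Y^0$ from the uniform mixture of the $\pi_{j,\pm}$ and $A$ from Bernoulli$(1/2)$. Then $X$ is uniform and $\tau=\sum_jh_jv_j$. With $\hat e=1/2$ and $\hat\mu_a=0$, we have $b=0$.

**Step 2: a family of embeddings.** Fix a smooth $\psi\ne0$ supported in $(0,1)$, with $|\psi|\le1/2$ and $\psi(1-x)=-\psi(x)$. Let $1/(2w)$ be an integer, and let $(\zeta_l)_{l\in\mathbb Z}$ be a sequence in $\{0,\pm1\}$ with period $1/(2w)$. For $0\le a\le2$ and a small constant $c_0$, set
$$\Psi(x)=\sum_l\zeta_l\psi(x/w-l),\qquad h_q=\tfrac12+c_0a\Psi.$$

The other functions depend on $u\in[0,1]$ and $\chi\in\{0,1\}$, and they vanish if $u=0$. Put $\delta=u^{1/(2s)}$. We require
$$\max(a,u)\lesssim w^\gamma,\qquad\text{and, if }u>0,\qquad s\le\tfrac12,\quad\delta\lesssim w,\quad n\delta\le1.\tag{11}$$

For $u>0$, let $H=qH_0\lceil w/\delta\rceil$ with $H_0$ a large fixed integer, and let $\delta'=w/H\asymp\delta$. Let $\mathsf B$ be the cardinal B-spline of order $q$. It is nonnegative and supported on $[0,q]$, and its integer translates sum to one. Take independent fair signs $\eta_i$ for $0\le i<1/(2\delta')$, and extend them by $\eta_{i+1/(2\delta')}=-\eta_i$. For $j<q$, define
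$$\theta_i=c_0u\{1+\chi\Psi(i\delta')\},\qquad h_j(x)=\frac1{\|v_j\|}\sum_{i\equiv j\ (\mathrm{mod}\ q)}\eta_i\sqrt{\theta_i\,\mathsf B(x/\delta'-i)}.$$
We have $h_j(x+\frac12)=-h_j(x)$ for $j<q$, and $\int h_q=\frac12$. Thus the law of $U$ is the same throughout the family.

The bumps within each $h_j$ do not overlap, so orthogonality gives
$$g=\|v_q\|^2h_q^2+c_0u(1+\chi\tilde\Psi),\qquad\tilde\Psi(x)=\sum_i\Psi(i\delta')\mathsf B(x/\delta'-i).$$
Differentiating a B-spline series replaces its coefficients by difference quotients and lowers its order. Hence $\|\tilde\Psi^{(k)}\|_\infty\le\|\Psi^{(k)}\|_\infty\lesssim w^{-k}$ for $k\le\lceil\gamma\rceil$. By (11), for small $c_0$ we get $g\in C^\gamma(L)$, and $h_q$ is $s$-Hölder with constant $O(c_0)$.

Since $\sqrt{\mathsf B}$ is $\frac12$-Hölder, for $j<q$ we have
$$|h_j(x)-h_j(x')|\lesssim\sqrt{c_0u}\,\min(1,|x-x'|/\delta)^{1/2}\le\sqrt{c_0}\,|x-x'|^s.$$
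So Assumption 3 holds. Also $I\lesssim c_0^2(a+u)^2$.

Choose $H_0$ so that $\|\tilde\Psi-\Psi\|_\infty\le q\|\psi'\|_\infty/H\le\|\psi\|_{L^2}/4$. If every $\zeta_l$ is $\pm1$, then $\Psi(X)$ has a symmetric law that does not depend on $\zeta$ or $w$. For fixed constants $k_1>0$ and $k_2\ge0$, it follows that
$$I_{\chi=0}=k_1(c_0a)^2+k_2(c_0a)^4,\qquad I_{\chi=1}-I_{\chi=0}\gtrsim c_0^2u(a+u).\tag{12}$$
The second bound uses $\operatorname{Cov}(h_q^2,\Psi)=c_0a\|\psi\|_{L^2}^2$, $\operatorname{sd}(h_q^2)\le2c_0a\|\psi\|_{L^2}$ and $\operatorname{sd}(\tilde\Psi)\ge\frac34\|\psi\|_{L^2}$.

**Step 3: divergences.** Consider the law of $n$ pairs $(X,U)$, averaged over the signs $\eta$. We either fix $\zeta$, with $k$ nonzero entries per period, or average over independent fair signs $\zeta_l$. We claim the following Kullback–Leibler bounds.

| | Comparison | $\zeta$ | KL, up to a constant |
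|---|---|---|---|
| (a) | $u=0$; amplitude $a'$ against $a$ | fixed | $c_0^2\,knw(a'-a)^2$ |
| (b) | $u=0$; amplitude $a$ against $0$ | random | $c_0^4\,n^2wa^4$ |
| (c) | $\chi=1$ against $\chi=0$ | fixed | $c_0^2\,kn^2\delta wu^2$ |
| (d) | $\chi=1$ against $\chi=0$, if $n^2\delta wu^2\lesssim1$ | random | $c_0^4(n^4\delta^2wu^4+n^3\delta wa^2u^2)$ |

Divergence is nondecreasing in the sample size, and a Poisson$(2n)$ variable is at least $n$ with probability at least $1/2$. At the cost of a factor of two, we may therefore use Poisson$(2n)$ sampling.

For Poisson processes with intensities $\lambda_0,\lambda_1,\lambda_2$ and likelihood ratios $\Lambda_1,\Lambda_2$ relative to $\lambda_0$, we have
$$\mathrm{KL}(\lambda_1\,\|\,\lambda_0)\le\int\frac{(\lambda_1-\lambda_0)^2}{\lambda_0},\qquad\mathbb E_0\Lambda_1\Lambda_2=\exp\int\frac{(\lambda_1-\lambda_0)(\lambda_2-\lambda_0)}{\lambda_0}.$$
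The first formula gives (a). By the second, each sign $\zeta_l$ contributes at most $\log\cosh(Cc_0^2nwa^2)$, which gives (b).

For (c) and (d), group the points with $J<q$ by the independent sign $\eta_i$ that affects them. The groups are independent given $\zeta$. The size $T$ of a group is Poisson with mean $\lesssim n\delta\le1$. Relative to fair labels $S$, the group's likelihood is
$$\frac12\sum_{\eta=\pm1}\prod_{\iota=1}^T(1+\eta\sqrt{\theta_i}\,y_\iota)=\sum_{|F|\text{ even}}\theta_i^{|F|/2}\prod_{\iota\in F}y_\iota,$$
where $F\subseteq\{1,\dots,T\}$. The $y_\iota$ are bounded functions of the data, and $\sqrt{\theta_i}|y_\iota|\le1/2$ for small $c_0$.

Write $\mathcal L_0$ for this likelihood when $\chi=0$, and $\mathcal L_\pm$ when $\chi=1$ and the relevant $\zeta_l$ equals $\pm1$. The terms with $|F|\le2$ are affine in $\theta_i$. Therefore $\mathcal L_0\ge2^{-T}$ and
$$|\mathcal L_\pm-\mathcal L_0|\lesssim c_0u\,2^T1_{T\ge2},\qquad|\mathcal L_++\mathcal L_--2\mathcal L_0|\lesssim(c_0u)^2\,2^T1_{T\ge4}.$$
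Under the fair-label law, define
$$c_i(\zeta,\zeta')=\mathbb E\big[(\mathcal L_\zeta-\mathcal L_0)(\mathcal L_{\zeta'}-\mathcal L_0)/\mathcal L_0\big].$$
We have $\mathbb E[8^T1_{T\ge j}]\lesssim(n\delta)^j$ for $j=2,4$. With $\beta=C(c_0un\delta)^2$, this gives
$$|c_i|\le\beta,\qquad\tfrac14\textstyle\sum_{\zeta,\zeta'=\pm1}c_i(\zeta,\zeta')\le\beta^2.\tag{13}$$
Each $\zeta_l$ affects $H$ groups. Since KL is at most $\chi^2$-divergence, the total in (c) is at most $kH\beta$, as claimed.

For (d), the data belonging to different signs $\zeta_l$ are independent, so consider one sign. We have $H\beta\le1$ for small $c_0$. Let $\Lambda_\pm=\prod_i\mathcal L_\pm/\mathcal L_0$, with the product over its $H$ groups. Under $\chi=0$,
$$\mathbb E_0\Lambda_\zeta\Lambda_{\zeta'}=\prod_i(1+c_i)\le1+\sum_ic_i+(H\beta)^2.$$
By (13),
$$\mathbb E_0\Big(\frac{\Lambda_++\Lambda_-}2-1\Big)^2\le2(H\beta)^2,\qquad\mathbb E_0\Big(\frac{\Lambda_+-\Lambda_-}2\Big)^2\le2H\beta.$$

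Let $m_\pm$ be the two possible densities of the corresponding points with $J=q$, and put $\varpi=(m_+-m_-)/(m_++m_-)$. The full likelihood ratio for this sign is
$$\frac{\Lambda_++\Lambda_-}2+\varpi\,\frac{\Lambda_+-\Lambda_-}2.$$
Under $\chi=0$, the variable $\varpi$ is independent of $\Lambda_\pm$, and
$$\mathbb E_0\varpi^2\le\int(\sqrt{m_+}-\sqrt{m_-})^2\le\mathrm{KL}(m_+\,\|\,m_-)\lesssim c_0^2nwa^2.$$
The $\chi^2$-divergence for this sign is thus $\lesssim(H\beta)^2+c_0^2nwa^2H\beta$. Summing over the $1/(2w)$ signs and using $H\beta\asymp c_0^2n^2\delta wu^2$ proves (d).

**Step 4: choosing the parameters.** Let $r=\mathcal R(\sigma)$. According to which term attains the maximum, we use the following comparison. Fixed signs are all $+1$.

| Term | Bound | $a$ | $u$ | $w\asymp$ |
|---|---|---|---|---|
| $R_1$ | (a) | $\sigma+\sqrt{t/n}$ against $\sigma$ | $0$ | $1$ |
| $R_2$ | (b) | $\sqrt r$ against $0$ | $0$ | $r^{1/(2\gamma)}$ |
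| $R_3$ | (c) | $\sigma$ | $r/\sigma$ | $1$ |
| $R_4$ | (d) | $\sigma$ | $r/\sigma$ | $\sigma^{1/\gamma}$ |
| $R_5$ | (d) | $0$ | $\sqrt r$ | $r^{1/(2\gamma)}$ |

The first condition in (11) holds because $r\le\sigma^2$. In the last three rows, equality in (5) gives, respectively,
$$\frac1{n\delta}=\frac{V_3(\sigma)}{V_1(\sigma)}\ge1,\qquad\frac1{n\delta}=\frac{V_4(\sigma)}{V_2(\sigma)}\ge1,\qquad\frac1{(n\delta)^2}=\frac{V_5(\sqrt r)}{V_2(\sqrt r)}\ge1.$$
Since $u\ge n^{-1/2}$, this also forces $s\le1/4$. By (7), the last two rows occur only when $\gamma>2s$, and then $\delta\lesssim w$. In those rows $n^2\delta wu^2$ is of order $t/(n\sigma^2)$ and $\sqrt{tw}$, respectively. Both are bounded, so (11) and the proviso in (d) hold.

In every row, substituting the equality in (5) bounds the divergence by $Cc_0^2t$. For $R_4$, the first term in (d) is at most the second, because $n\delta\le1$ and $u\le a$. Choose $c_0$ so that the divergence is at most $t/20$ and $I\le\sigma^2$. By (12), the importance has a fixed value under one prior and exceeds that value by at least $2cr$ under the other.

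**Step 5: many features.** Draw $d$ independent fair bits. For each feature, independently draw its functions $h_j$ from the prior named by its bit. For each individual, draw $U$ from its common law, and then draw the $d$ features independently given $U$. Generate $(A,Y)$ as in Step 1. The resulting law is in $\mathcal P$ and has $\max_mI_m\le\sigma^2$.

Reveal all $n$ labels to the statistician. The treatments and outcomes then carry no further information, and the $d$ problems of recovering the bits are conditionally independent. By the chain rule and Markov's inequality, their common conditional divergence is at most $t/10$ with probability at least $1/2$.

The Bretagnolle–Huber inequality states that the Bayes error between two equally likely laws is at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). Hence some bit is recovered incorrectly with probability at least
$$\tfrac12\big\{1-\exp(-\tfrac d4e^{-t/10})\big\}\ge\tfrac12\big\{1-\exp(-\alpha^{1/10}/4)\big\}\ge\alpha^{1/10}/10>\alpha.$$
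Estimating every $I_m$ with error below $cr$ would recover all the bits. This proves part 2 unless $r=R_6$.

**Step 6: the nuisance term.** Let $\mathbf X$ be uniform on $[0,1]^d$, and take $u=0$, $w=1/2$, $\zeta\equiv1$ and $a=\sigma$. Under the null, $e=1/2$ and the label is generated from $h_q(X_1)$. Take the working models to be the true null functions.

For the alternative, let $\eta(\cdot)$ take independent fair signs on $T_0$ equal subintervals of $[0,\frac12)$, and let $\eta(x+\frac12)=-\eta(x)$. Put $W=\eta(X_1+X_2\bmod1)$. Generate the treatment and the label independently given $\mathbf X$, using
$$e=\tfrac12\{1-c_0\sqrt\varepsilon\,\Psi(X_1)W\},\qquad h_q^*=h_q(X_1)+c_0^2\varepsilon\Psi(X_1)+c_0\sqrt\varepsilon\,W.$$
Both working-model errors are $O(c_0\sqrt\varepsilon)$, so Assumption 2 holds. For every $m$ we have $\mathbb E[W\mid X_m]=0$. Hence $\tau_1$ has amplitude $a+c_0\varepsilon$ in place of $a$, and the other $\tau_m$ are constant. By (12), $I_1$ increases by $\gtrsim\varepsilon(a+\varepsilon)$. It remains at most $\sigma^2$, because $\varepsilon\le\sigma$.

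Averaging over $W=\pm1$ returns $e$ to $1/2$ and $eh_q^*$ to $h_q/2$. The mixture law of the observations therefore equals the null law unless two individuals share a sign. That event has probability at most $n^2/T_0$. Taking $T_0$ large completes part 2.

**Step 7: the MMD curve.** For part 1, use one nonzero $\zeta_l$ per period and $w\asymp\nu_n^{1/\gamma}$. Let the other features be independent and uniform.

If the first term of $\nu_n$ is the larger, apply (a) with amplitudes $\nu_n$ and $0$. Otherwise apply (c) with $a=0$ and $u=\nu_n$. In that case $n\delta\le1\lesssim nw$ and $s\le1/4$, so (11) holds.

In both cases the divergence is bounded, and the two curves differ by $\gtrsim\nu_n$ at a point where $|\Psi|$ is maximal. The Bretagnolle–Huber inequality gives the claim.

**Step 8: Corollary 1.** By Theorem 1 and (6), with probability at least $1-\alpha$,
$$|\hat I_m-I_m|\le C\rho\max(\sqrt{I_m},\rho)\qquad\text{for all }m.$$
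This gives both inclusions for suitable $C_2$ and $C_3$.

For the converse, take $\sigma=\rho$, so that $r$ equals $R_2$, $R_5$ or $\varepsilon^2$. Use the corresponding row of Step 4 together with Step 5, or use Step 6 with $a=0$. The importance is zero under one prior and $\gtrsim\rho^2$ under the other. A selection rule with the stated guarantee would distinguish the priors with error probability at most $\alpha$, which those steps exclude. ∎
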